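# Node Cloning with k Cannot-Links: An O(√(k log k))-Approximation and Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Scripps and Tan proved that it is NP-complete to find the fewest nodes whose cloning lets an overlapping clustering obey all must-link and cannot-link constraints. We study how well this minimum can be approximated in terms of the number $k$ of cannot-links. We give a randomized algorithm that runs in expected polynomial time and has expected ratio $O(\sqrt{k\log k})$. Assuming the Unique Games Conjecture, we show that a ratio of $c\sqrt{k\log k}$ is NP-hard for every sufficiently large fixed $k$, where $c>0$ is an absolute constant. Both results count distinct cloned nodes and allow any node to be cloned.

## 1. Introduction

Pairwise constraints on a clustering can contradict one another. The word *bank* may have to share a cluster with *river* and also with *loan*, while *river* and *loan* have to be kept apart. No partition meets all three demands. An overlapping clustering does, if *bank* is cloned and one copy goes into each cluster.

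Scripps and Tan [19] called such objects *bridge-nodes* and asked for the smallest set of nodes to clone. Their main theorem says that this problem is NP-complete. It leaves open how close to the minimum an efficient algorithm can come.

Suppose there are $n$ nodes and $k$ cannot-links. Taking one minimum node cut for each cannot-link gives ratio $k$, and multicut techniques give ratio $O(\log n)$. To our knowledge, $k$ was the best known ratio independent of $n$, and no hardness factor above 2 was known for bounded $k$.

Our contributions are the following.

1. Assuming the Unique Games Conjecture (UGC), a ratio of $c\sqrt{k\log k}$ is NP-hard for every sufficiently large fixed $k$ (Theorem 1).
2. Without any assumption, the exact problem is NP-complete already for $k=2$ (Theorem 2, a short observation).
3. For all $k\ge2$, a randomized algorithm achieves expected ratio $O(\min\{\sqrt{k\log k},\log n\})$ in expected polynomial time, with $k$ part of the input (Theorem 3).

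Under the UGC, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable with $k$ cannot-links is therefore $\Theta(\sqrt{k\log k})$.

Section 2 fixes the definitions. Section 3 builds a family of distributions that is hard to cluster, and Section 4 turns it into the hardness theorem. Section 5 gives the algorithm. Earlier work, including the sources of the ideas we use, is discussed in Section 6. Section 7 lists open questions.

## 2. Preliminaries

### 2.1 Graph Representation

An instance is a graph $G=(V,ML,CL)$ with $n$ nodes and two disjoint sets of undirected edges, the must-links and the cannot-links. The CL edges are $(s_1,t_1),\dots,(s_k,t_k)$. Paths, neighbors and components always refer to ML edges. Let $S_i$ and $T_i$ be the sets of neighbors of $s_i$ and $t_i$.

An overlapping clustering is a family of sets covering $V$. It is *complete* if every ML edge lies within some cluster, and *pure* if no CL edge does.

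### 2.2 Bridge-paths and Cloning Sets

A *bridge-path* is a simple path from $s_i$ to $t_i$, for some $i$.

DEFINITION 1 [*Cloning Set*]: *A set $X\subseteq V$ is a cloning set if it contains an interior node of every bridge-path. The node cloning problem asks for a smallest cloning set. Its size is denoted by* OPT.

This is the problem in Theorem 1 of [19]. As in that paper, an endpoint of one CL edge may be a bridge-node for another and may be cloned. Our hardness proofs use this freedom.

LEMMA 1. *The following are equivalent.*

*(a) $X$ is a cloning set.*

*(b) For each $i$, no component of $G-X$ meets both $S_i$ and $T_i$.*

*(c) There is a pure and complete clustering in which only nodes of $X$ belong to more than one cluster.*

PROOF: The interior of a bridge-path joins $S_i$ to $T_i$. Conversely, a path from $S_i$ to $T_i$ in $G-X$ extends to a walk from $s_i$ to $t_i$, and that walk contains a bridge-path whose interior avoids $X$. So (a) and (b) are equivalent.

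Given (a), form one cluster from each component of $G-X$ together with its neighbors. Add a cluster for each ML edge inside $X$, and singletons for the uncovered nodes. A cluster containing a CL edge would give a bridge-path whose interior avoids $X$, so (c) holds.

Given (c), consider a bridge-path whose interior avoids $X$. Its consecutive edges lie in the same cluster, so its two ends do too. This contradicts purity. ■

In reductions we will construct a graph $H$ with node sets $S_i,T_i$. Call $X$ *separating* if, for each $i$, no component of $H-X$ meets both $S_i$ and $T_i$. Let $\mathrm{sep}(H)$ be the least size of a separating set. Add $2k$ new nodes $s_i,t_i$, join $s_i$ to $S_i$ and $t_i$ to $T_i$ by ML edges, and make $(s_i,t_i)$ a CL edge. By Lemma 1 the resulting instance satisfies

$$\mathrm{sep}(H)\le \mathrm{OPT}\le \mathrm{sep}(H)+2k. \tag{1}$$

### 2.3 Labels

A *label* is an element of $Y=\{-1,1\}^k$. A set $X$ is separating exactly when each remaining component can be given a label $y$ such that $y_i=-1$ if the component meets $S_i$, and $y_i=1$ if it meets $T_i$. We call such a labeling *proper*.

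Both halves of the paper use one family of distributions on labels. Let

$$h(t)=\begin{cases}0,&t\le-1/2,\\ \tfrac12+\tfrac32t-2t^3,&|t|\le1/2,\\ 1,&t\ge1/2.\end{cases}$$

Then $h(t)+h(-t)=1$, and $h'$ is even and 6-Lipschitz. For $a\in\mathbb R^k$ put

$$\nu_a(y)=\prod_{i=1}^k h(y_ia_i).$$

We write TV for total variation distance and $\|\cdot\|$ for the Euclidean norm.

LEMMA 2. *We have $h'^2\le12h(1-h)$ and $\mathrm{TV}(\nu_a,\nu_{a'})\le2\|a-a'\|$.*

PROOF: For $b=t+1/2\in[0,1]$ we have $h=b^2(3-2b)$, $1-h=(1-b)^2(1+2b)$ and $h'=6b(1-b)$. The first claim follows from $(3-2b)(1+2b)\ge3$.

Hence $\psi=\arcsin\sqrt h$ is $\sqrt3$-Lipschitz. Put
$$A=\sum_y\sqrt{\nu_a(y)\nu_{a'}(y)}=\prod_i\cos\big(\psi(a_i)-\psi(a_i')\big).$$
By Cauchy–Schwarz, $\mathrm{TV}^2\le1-A^2\le\sum_i\sin^2(\psi(a_i)-\psi(a'_i))\le3\|a-a'\|^2$. ■

## 3. Distributions That Resist Clustering

This section contains the geometric part of the lower bound. It uses no complexity assumption.

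DEFINITION 2 [*Allowed Label*]: *A distribution $p$ on $Y$ allows the label $y$ if $\Pr_{z\sim p}[z_i=y_i]>0$ for every $i$.*

LEMMA 3. *For every sufficiently large $k$ there are a rational $\delta\in(0,1)$ with $\delta=O(1/\sqrt{k\log k})$ and a finite list $(p_\alpha)_{\alpha\in\mathcal A}$ of rational distributions on $Y$ with the following property. Suppose each $\alpha$ in a subset $\mathcal A'$ receives a label $y(\alpha)$ allowed by $p_\alpha$, and $y(\alpha)=y(\alpha')$ whenever $\alpha,\alpha'\in\mathcal A'$ and $\mathrm{TV}(p_\alpha,p_{\alpha'})\le\delta$. Then $|\mathcal A'|\le|\mathcal A|/2$.*

The proof occupies Sections 3.1–3.3. The list consists of mixtures of the distributions $\nu_a$. Small neighborhoods of the label classes must be disjoint. We exhibit two kinds of moves showing that these neighborhoods are much larger than the classes themselves.

### 3.1 The Construction

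Set

$$N=\Big\lfloor\tfrac1{500}\sqrt{k/\ln k}\Big\rfloor,\qquad L=\Big\lfloor\tfrac1{10}\log_{20}k\Big\rfloor,\qquad \delta=\frac{16}{NL}.$$

A *state* $\sigma=(a,g,w)$ is drawn from the measure $\mu$ under which the following are independent:

- a center $a$, uniform in $[-2,2]^k$;
- offsets $g_{ji}\in(-1,1)$ for $j\le N$ and $i\le k$, each with density $\phi(t)=\frac{15}{16}(1-t^2)^2$;
- weights $w_j$ for $j\le N$, each uniform in $\{0,\dots,L\}$.

The state defines the mixture

$$P(\sigma)=\frac{\sum_jw_j\,\nu_{a+g_j}}{\sum_jw_j}.$$

If all weights vanish, let $P(\sigma)=\nu_a$.

Fix an integer $Q\ge2^{k+2}/\delta$. Round each mass of $P(\sigma)$ down to a multiple of $1/Q$, and give the remainder to the first label of largest mass. The result $\tilde P(\sigma)$ is within $\delta/4$ of $P(\sigma)$, and its support is contained in that of $P(\sigma)$. It takes finitely many values. Let $(p_\alpha)$ be a list of these values, with repetitions, whose empirical distribution is within total variation $1/10$ of the law of $\tilde P(\sigma)$.

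Now take $\mathcal A'$ and labels as in the lemma, and define

$$U_y=\{\sigma:\tilde P(\sigma)=p_\alpha\text{ for some }\alpha\text{ labeled }y\},$$
$$U_y^+=\{\sigma:\mathrm{TV}(P(\sigma),p_\alpha)\le\delta/2\text{ for some }\alpha\text{ labeled }y\}.$$

It suffices to prove $\mu(\bigcup_yU_y)\le0.3$. The sets $U_y^+$ are pairwise disjoint, and

$$\sigma\in U_y\ \text{ and }\ \mathrm{TV}(P(\sigma),P(\sigma'))\le\delta/4\quad\Longrightarrow\quad\sigma'\in U_y^+. \tag{2}$$

If $y_ia_i\le-3/2$, then $P(\sigma)$ gives probability zero to $z_i=y_i$. So $y_ia_i>-3/2$ for all $i$ whenever $\sigma\in U_y$.

Put $b_{ji}=1/(1-g_{ji}^2)$, and let $v_j\in\mathbb R^k$ have entries $g_{ji}b_{ji}$. Call a state *typical* if

$$\sum_{j,i}b_{ji}^2\le20Nk\qquad\text{and}\qquad\sum_jw_j\ge NL/4.$$

Since $\mathbb E\,b_{ji}^2=15/8$, the inequalities of Markov and Hoeffding give

$$\mu(\text{atypical states})\le 1/10+e^{-N/8}. \tag{3}$$

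For a label $y$ and a state $\sigma$, let $u=2y-a$, so that $|u_i|\le4$. Call an index $j$ *bad* if

$$\langle u,v_j\rangle>\sqrt{32\ln k}\;\|v_j\|.$$

Badness does not depend on the weights. If the signs of the entries of $g_j$ are chosen afresh and uniformly, then $j$ is bad with probability at most $1/k$, by Hoeffding's inequality. Define

$$\Psi_y(\sigma)=\sum_{j\text{ bad}}20^{-w_j}.$$

Split the typical states of $U_y$ into the set $E_y$ where $\Psi_y\ge1$ and the set $F_y$ where $\Psi_y<1$.

### 3.2 Lowering a Weight

We first bound $\mu(E_y)$. Condition on $a$ and on all the values $|g_{ji}|$, which are almost surely nonzero. The signs and weights are then uniform on a finite set.

Each state $\sigma\in E_y$ in this set distributes one unit of charge. A bad index $j$ carries the share $20^{-w_j}/\Psi_y(\sigma)$.

- If $w_j\ge1$, the share goes to the state obtained by lowering $w_j$ by one. This changes $P$ by at most $1/\sum_{j'}w_{j'}\le\delta/4$.
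- If $w_j=0$, the share is divided equally among the $2^k$ states obtained by choosing signs for $g_j$. This does not change $P$.

By (2), all charge arrives in $U_y^+$. We bound the amount received by a state $\sigma'$.

Charge of the first kind comes from a state $\sigma$ obtained by raising $w'_j$, where $j$ is bad in $\sigma'$. Here $\Psi_y(\sigma')\le\Psi_y(\sigma)+1\le2\Psi_y(\sigma)$. The total received in this way is at most

$$\sum_{j\text{ bad in }\sigma'}\frac{2\cdot20^{-w'_j-1}}{\Psi_y(\sigma')}\le\frac1{10}.$$

For the second kind, fix $j$. At most $2^k/k$ sign patterns make $j$ bad, and each sends at most $2^{-k}$ to $\sigma'$. The total over all $j$ is at most $N/k$.

Removing the conditioning gives $\mu(E_y)\le(1/10+N/k)\,\mu(U_y^+)$. Therefore

$$\sum_y\mu(E_y)\le1/10+N/k. \tag{4}$$

### 3.3 Moving the Center

A state of $F_y$ has fewer than $20^L\le k^{1/10}$ bad indices. Let $F_{y,J}$ be the part of $F_y$ on which the set of bad indices is exactly $J$. Put $\eta=k^{-4/5}$, and consider the map that keeps the weights and sets

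$$a'=a-\eta u,\qquad g'_j=g_j+\eta u\ \ (j\notin J),\qquad g_j'=g_j\ \ (j\in J).$$

For fixed $y$ and $J$ this is an injective affine map of $(a,g)$ with Jacobian $(1+\eta)^k$. Let $\sigma\in F_{y,J}$ and let $\sigma'$ be its image.

*The image is a state.* We have $y_iu_i\in[0,7/2]$, so $y_ia_i'=2-(1+\eta)y_iu_i\in[-2,2]$. For $j\notin J$, write $d_i=\eta u_i$. Then

$$\frac{1-(g_{ji}+d_i)^2}{1-g_{ji}^2}=1-x_{ji},\qquad x_{ji}=(2g_{ji}d_i+d_i^2)\,b_{ji}.$$

For large $k$, typicality gives $|x_{ji}|\le3|d_i|b_{ji}\le12\eta\sqrt{20Nk}\le1/2$. In particular $|g'_{ji}|<1$.

*The image lies in $U_y^+$.* The point $a+g_j$ moves only if $j\in J$, and then by at most $4\eta\sqrt k$. These indices carry at most a fraction $4|J|/N$ of the weight. By Lemma 2,

$$\mathrm{TV}(P(\sigma),P(\sigma'))\le\frac{4k^{1/10}}N\cdot8\eta\sqrt k=\frac{32k^{-1/5}}N\le\frac\delta4$$

for large $k$. So (2) applies.

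*The map expands measure.* Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, and $b_{ji}\ge1$, we get

$$\ln\frac{\phi(g_{ji}+d_i)}{\phi(g_{ji})}\ge-4g_{ji}b_{ji}d_i-20d_i^2b_{ji}^2.$$

The indices outside $J$ are not bad. By Cauchy–Schwarz and typicality,

$$\sum_{j\notin J}\langle u,v_j\rangle\le\sqrt{32\ln k}\,\sum_j\|v_j\|\le N\sqrt{640\,k\ln k}\le\frac k{16}.$$

Hence the logarithm of the Jacobian times the density ratio is at least

$$\frac{\eta k}2-\frac{\eta k}4-6400\,\eta^2Nk\ \ge\ \frac{k^{1/5}}4-1$$

for large $k$. By change of variables, $\mu(F_{y,J})\le e^{1-k^{1/5}/4}\mu(U_y^+)$. Summing over $y$ and $J$ gives

$$\sum_y\mu(F_y)\le(N+1)^{k^{1/10}}e^{1-k^{1/5}/4}=o(1). \tag{5}$$

Together, (3), (4) and (5) give $\mu(\bigcup_yU_y)\le0.2+o(1)$. This proves Lemma 3. ■

## 4. Hardness of Selecting the Nodes to Clone

### 4.1 Two Known Tools

A *unique game* consists of a bipartite multigraph with sides $U$ and $W$, and a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ for each edge $e$. An assignment $\ell:U\cup W\to[R]$ satisfies $e=(u,w)$ if $\pi_e(\ell(u))=\ell(w)$. We use the UGC [11] in the following form.

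FACT 1 (Khot and Regev [12, Section 3]). *Assume the UGC. For all $\zeta,\gamma>0$ there is an $R$ such that, for games in which all vertices of $W$ have the same degree, it is NP-hard to distinguish these cases:*

- *Yes: there are an assignment and a set $W'\subseteq W$ with $|W'|\ge(1-\zeta)|W|$ such that every edge meeting $W'$ is satisfied.*
- *No: no assignment satisfies more than a fraction $\gamma$ of the edges.*

Let $\Omega$ be a finite set with the uniform measure. For $f:\Omega^R\to\{0,1\}$ with Efron–Stein decomposition $f=\sum_Sf_S$, put $\mathrm{Inf}_j^{\le d}(f)=\sum_{S\ni j,\,|S|\le d}\mathbb E f_S^2$. These influences sum over $j$ to at most $d$.

FACT 2 (Mossel [16]; see [15, Theorem 2.1 and Lemma 3.2]). *Let $\kappa$ be a distribution on $\Omega\times\Omega$ with uniform marginals whose support is a connected bipartite graph. For each $\epsilon>0$ there are $d$ and $\tau>0$, independent of $R$, with the following property. If $f,f':\Omega^R\to\{0,1\}$ have means at least $\epsilon$ and $\mathbb E_{(x,x')\sim\kappa^R}f(x)f'(x')=0$, then some $j$ has $\mathrm{Inf}^{\le d}_j(f)>\tau$ and $\mathrm{Inf}^{\le d}_j(f')>\tau$.*

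### 4.2 The Reduction

THEOREM 1. *There are absolute constants $c>0$ and $k_0$ such that the following holds under the UGC. For every fixed $k\ge k_0$, it is NP-hard to approximate node cloning within a factor $c\sqrt{k\log k}$ on graphs with exactly $k$ CL edges.*

PROOF: Take $\delta$ and $(p_\alpha)$ from Lemma 3. Write $\alpha\sim\alpha'$ if $\mathrm{TV}(p_\alpha,p_{\alpha'})\le\delta$. In particular $\alpha\sim\alpha$.

Choose a finite set $\Omega$ with $|\Omega|\ge2k/\delta$ and maps $\lambda_\alpha:\Omega\to Y\cup\{*\}$. We require that a uniform element is sent to $*$ with probability $\delta$, and to $y$ with probability $(1-\delta)p_\alpha(y)$. This is possible because these probabilities are rational. Call $(\omega,\omega')$ *compatible* for $(\alpha,\alpha')$ if $\lambda_\alpha(\omega)$ and $\lambda_{\alpha'}(\omega')$ are equal or at least one of them is $*$.

*Couplings.* For $\alpha\sim\alpha'$ we construct a distribution $\kappa_{\alpha\alpha'}$ on compatible pairs to which Fact 2 applies. Put

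$$m(y)=t(1-\delta)\min\{p_\alpha(y),p_{\alpha'}(y)\},\qquad \delta'=1-\delta-\sum_ym(y).$$

Since $(1-\delta)\mathrm{TV}(p_\alpha,p_{\alpha'})<\delta$, we can choose $t\in(0,1)$ so that $\delta'<\delta$. Assign

- mass $m(y)$ to $(y,y)$,
- mass $(1-\delta)p_\alpha(y)-m(y)$ to $(y,*)$,
- mass $(1-\delta)p_{\alpha'}(y)-m(y)$ to $(*,y)$,
- mass $\delta-\delta'$ to $(*,*)$.

Spread each mass uniformly over its preimage in $\Omega\times\Omega$. Both marginals are uniform. Every pair in which some member maps to $*$ has positive mass, so the support is connected.

*The graph.* Take a game from Fact 1 with $\zeta=\delta$ and with $\gamma$ to be fixed below. The graph $H$ has node set $W\times\mathcal A\times\Omega^R$, of size $n_H$. Join distinct nodes $(w,\alpha,x)$ and $(w',\alpha',x')$ if $\alpha\sim\alpha'$ and there are edges $e=(u,w)$ and $e'=(u,w')$ such that

$$(x_{\pi_e(j)},\,x'_{\pi_{e'}(j)})\text{ is compatible for }(\alpha,\alpha')\text{ for all }j\in[R].$$

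Put $(w,\alpha,x)$ in $S_i$ if $p_\alpha$ is supported on $z_i=-1$, and in $T_i$ if it is supported on $z_i=1$. Attach terminals as in (1). For fixed $k$ this takes polynomial time.

*Yes case.* Delete $(w,\alpha,x)$ if $w\notin W'$ or $\lambda_\alpha(x_{\ell(w)})=*$. At most $2\delta n_H$ nodes are deleted. Label every other node by $\lambda_\alpha(x_{\ell(w)})$.

Adjacent surviving nodes get equal labels, by compatibility at $j=\ell(u)$. Each label lies in the support of the corresponding $p_\alpha$, so the labeling is proper. By (1),

$$\mathrm{OPT}\le2\delta n_H+2k\le3\delta n_H.$$

*No case.* Suppose $X$ is separating and $|X|\le n_H/5$. Fix a proper labeling of $H-X$. The label of a surviving node $(w,\alpha,x)$ is allowed by $p_\alpha$, by the definition of $S_i$ and $T_i$. Let $f_{w,\alpha,y}(x)$ indicate that this node survives and has label $y$.

Call $(w,\alpha)$ *alive* if at least $1/100$ of the nodes $(w,\alpha,\cdot)$ survive. For each alive pair choose a label $y_w(\alpha)$ whose indicator has mean at least $\epsilon=2^{-k}/100$. Let $\beta(w)$ be the fraction of $\alpha$ for which $(w,\alpha)$ is not alive. Its average over $W$ is at most $0.2/0.99<0.21$.

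Choose a uniform edge $e=(u,w)$ and then a uniform edge $e'=(u,w')$ at $u$. Then $e'$ is also a uniform edge, so $w$ and $w'$ are each uniform in $W$. Say that $(e,e')$ *conflicts* if there are $\alpha\sim\alpha'$ such that $(w,\alpha)$ and $(w',\alpha')$ are alive and $y_w(\alpha)\ne y_{w'}(\alpha')$.

Suppose $(e,e')$ does not conflict. Let $\mathcal A'$ consist of those $\alpha$ that are alive with both $w$ and $w'$. For $\alpha\sim\alpha'$ in $\mathcal A'$ we have $y_w(\alpha)=y_{w'}(\alpha')=y_w(\alpha')$. Lemma 3 then gives $\beta(w)+\beta(w')\ge1/2$. By Markov's inequality this has probability at most $0.84$. So a conflict has probability more than $1/7$.

Take the largest $d$ and the smallest $\tau$ that Fact 2 gives for $\epsilon$ and the finitely many couplings. Let $I_w$ be the set of $j$ such that $\mathrm{Inf}^{\le d}_j(f_{w,\alpha,y})>\tau$ for some $\alpha$ and $y$. Then $|I_w|\le K:=|\mathcal A|2^kd/\tau$, and $K$ depends only on $k$.

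In a conflict, reorder the coordinates of the two indicators by $\pi_e$ and $\pi_{e'}$. Their product has expectation zero under $\kappa_{\alpha\alpha'}^R$, since otherwise two adjacent surviving nodes would have different labels. By Fact 2, some $j$ has $\pi_e(j)\in I_w$ and $\pi_{e'}(j)\in I_{w'}$.

Now assign to each $w$ a uniform element of $I_w$. Each $u$ independently chooses a uniform edge $e'=(u,w')$ and takes $\pi_{e'}^{-1}$ of a uniform element of $I_{w'}$. Empty sets give arbitrary values. The expected fraction of satisfied edges is at least $1/(7K^2)$. Choosing $\gamma<1/(7K^2)$ gives a contradiction.

Thus $\mathrm{OPT}>n_H/5$ in the no case. The two cases differ by a factor of at least $1/(15\delta)=\Omega(\sqrt{k\log k})$. ■

### 4.3 One or Two Cannot-Links

THEOREM 2. *Node cloning is solvable in polynomial time for $k=1$, and its decision version is NP-complete for $k=2$.*

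PROOF: By Lemma 1 the problem is in NP, and for $k=1$ it is a minimum node cut problem.

For $k=2$ we reduce from unweighted three-terminal edge cut, which is NP-hard [5]. Form the line graph of the input, and let $A_1,A_2,A_3$ be the sets of edges at the three terminals. Set
$$S_1=A_1,\quad T_1=A_2\cup A_3,\quad S_2=A_2,\quad T_2=A_3.$$
The separating sets are exactly the three-terminal cuts. Let $H$ consist of five disjoint copies of this graph, with $S_i$ and $T_i$ the unions over the copies. By (1), the minimum cut has size $\lfloor\mathrm{OPT}/5\rfloor$. ■

## 5. Toward a Matching Algorithm

Throughout this section $k\ge2$. We also assume $\mathrm{OPT}\ge1$, since $\mathrm{OPT}=0$ is easy to recognize.

### 5.1 Carving and a Baseline

Give the nodes lengths $x_v\ge0$. The length $x(P)$ of a path includes both of its ends. Let $d(u,v)$ be the least length of a path from $u$ to $v$, so that $d(v,v)=x_v$. For a node set $C$ put $d(C,v)=\min_{u\in C}d(u,v)$. Minima over empty sets are infinite.

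The algorithms settle nodes in rounds, using one operation.

DEFINITION 3 [*Carving*]: *Given a set $C$ and a radius $\theta\ge0$, a node $v$ is inside if $d(C,v)\le\theta$. It is on the border if $d(C,v)-x_v\le\theta<d(C,v)$. The operation* CARVE$(C,\theta)$ *adds the unsettled border nodes to $X$, assigns the unsettled inside nodes to the current round, and marks both as settled.*

Every node of $C$, and every neighbor of an inside node, is inside or on the border. Consequently, once all nodes are settled, each component of $G-X$ has been assigned in a single round.

For very large $k$ we use the standard rounding of [2], which we recall. Minimize $\sum_vx_v$ subject to $x\ge0$ and $x(P)\ge1$ for every $i$ and every path $P$ from $S_i$ to $T_i$. The value is at most OPT. Choose one uniform $\theta\in[0,1/2)$, and run CARVE$(\{u\},\theta)$ for all nodes $u$ in random order.

Two nodes assigned in the same round are at distance less than 1, so $X$ is a cloning set. The $j$-th nearest node to $v$ can put $v$ in $X$ only if it precedes the $j-1$ nearer ones and $\theta$ falls in an interval of length $x_v$. Therefore

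$$\mathbb E|X|\le\sum_v\sum_{j\le n}\frac{2x_v}j=O(\log n)\cdot\mathrm{OPT}. \tag{6}$$

### 5.2 A Moment Relaxation

Let $q$ be the least power of two with $q\ge14+\log_2k$, and set

$$\rho=\frac1{\lceil160\sqrt{kq}\,\rceil},\qquad r=\frac1{40\sqrt k}.$$

Consider linear functionals $\Lambda$ on the real functions of $z\in Y$ that have degree at most $q$. Write $\Lambda\succeq0$ if $\Lambda(f^2)\ge0$ whenever $\deg f\le q/2$. This is a semidefinite constraint on the values of $\Lambda$ at the multilinear monomials.

The relaxation has lengths $x_v\in[0,2]$ and a functional $\Lambda_{uv}=\Lambda_{vu}$ for every pair of nodes, including $u=v$. It minimizes $\sum_vx_v$ subject to:

- (R1) $0\preceq\Lambda_{uv}\preceq\Lambda_{vv}$ and $\Lambda_{vv}(1)\le1$;
- (R2) $\Lambda_{uv}(1)\ge1-x(P)$ for every path $P$ from $u$ to $v$;
- (R3) $\Lambda_{vv}(z_i)\le x_v-1$ for $v\in S_i$, and $\Lambda_{vv}(z_i)\ge1-x_v$ for $v\in T_i$.

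The optimum is at most OPT. To see this, let $x$ indicate a smallest cloning set and label the remaining components properly. Let $\Lambda_{uv}$ be evaluation at the common label if $u$ and $v$ are in the same remaining component, and zero otherwise.

The program has $O(n^2(k+1)^q)$ variables. They are bounded, by (R1) and Cauchy–Schwarz. The constraints (R2) can be separated by shortest paths. Moreover, the feasible region contains a ball of radius inverse polynomial in the dimension. Its center is $x_v=3/2$, $\Lambda_{vv}=\frac12\mathbb E$, and $\Lambda_{uv}=\frac14\mathbb E$ for $u\ne v$, where $\mathbb E$ is the uniform average over $Y$.

The ellipsoid method [8] therefore finds a feasible rational point of value at most $\mathrm{OPT}+1\le2\,\mathrm{OPT}$, in time polynomial in $n$ and $(k+1)^q$. For this point define the mean vectors

$$m_{uv}=(\Lambda_{uv}(z_1),\dots,\Lambda_{uv}(z_k)).$$

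We first show that the mean vectors around a node differ little in a random direction.

DEFINITION 4 [*Narrow Set*]: *A nonempty finite set $D\subseteq\mathbb R^k$ is narrow if, for every $c\in\mathbb R^k$,*

$$\mathbb E_\varepsilon\max_{\Delta\in D}\Big|\sum_i\varepsilon_ic_i\Delta_i\Big|\le r\|c\|,$$

*where the $\varepsilon_i$ are independent uniform signs.*

Taking $c$ to be a coordinate vector shows that $|\Delta_i|\le r$ throughout a narrow set.

LEMMA 4. *If $x_v<\rho$, then $D_v=\{m_{uv}-m_{vv}:d(u,v)\le2\rho\}$ is narrow.*

PROOF: The set contains $0$. Suppose $d(u,v)\le2\rho$, and put $\Gamma=\Lambda_{vv}-\Lambda_{uv}$. By (R1) and (R2), $0\preceq\Gamma\preceq\Lambda_{vv}$ and $\Gamma(1)\le2\rho$.

Let $f(z)=\sum_i\varepsilon_ic_iz_i$. Cauchy–Schwarz gives $\Gamma(f^j)^2\le\Gamma(1)\Gamma(f^{2j})$ for $j\le q/2$. Applying this with $j=1,2,4,\dots,q/2$ yields

$$|\Gamma(f)|\le(2\rho)^{1-1/q}\,\Lambda_{vv}(f^q)^{1/q}.$$

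The right side does not depend on $u$. The function $\mathbb E_\varepsilon f^q$ is constant on $Y$, and by Khintchine's inequality its value is at most $q^{q/2}\|c\|^q$. Also $1/(2\rho)\le81\sqrt{kq}\le2^q$. By Jensen's inequality,

$$\mathbb E_\varepsilon\max_u|\Gamma(f)|\le4\rho\sqrt q\,\|c\|\le r\|c\|.\qquad■$$

Next we show that the product distributions indexed by a narrow set overlap simultaneously, however many of them there are.

LEMMA 5. *If $D$ is narrow, then for every $a\in\mathbb R^k$,*

$$\sum_{y\in Y}\min_{\Delta\in D}\nu_{a+\Delta}(y)\ge\frac1{10},\qquad\sum_{y\in Y}\max_{\Delta\in D}\nu_{a+\Delta}(y)\le4.$$

PROOF: Put $H_i=h(y_ia_i)+36r^2$ and $Z=(1+72r^2)^k$. Draw $y$ from the product distribution $Z^{-1}\prod_iH_i$, and define

$$\xi_i=\frac{y_ih'(a_i)}{H_i},\qquad\beta_i=\frac{r^2}{H_i},\qquad B=\sum_i\beta_i,\qquad M=\max_{\Delta\in D}|\langle\xi,\Delta\rangle|.$$

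The pairs $(\xi_i,\beta_i)$ are independent. Direct calculation and Lemma 2 give

$$\mathbb E\xi_i=0,\qquad\beta_i\le\tfrac1{36},\qquad\mathbb E\beta_i\le2r^2,\qquad r^2\xi_i^2\le12\beta_i.$$

In particular $\mathbb EB\le1/800$. Since $h'$ is 6-Lipschitz and $|\Delta_i|\le r$, Taylor's theorem gives

$$\frac{h(y_i(a_i+\Delta_i))}{H_i}=1+\xi_i\Delta_i-e_i,\qquad33\beta_i\le e_i\le39\beta_i. \tag{7}$$

Let $M'=\max_{\Delta\in D}|\sum_i\varepsilon_i\xi_i\Delta_i|$, with fresh uniform signs $\varepsilon_i$. The $\xi_i$ are independent with mean zero, so symmetrization gives

$$\mathbb EM\le2\,\mathbb EM',\qquad\mathbb Ee^M\le\mathbb Ee^{2M'}.$$

Narrowness gives $\mathbb E_\varepsilon M'\le r\|\xi\|\le\sqrt{12B}$.

*Lower bound.* We have $\mathbb EM\le2\sqrt{12/800}<1/4$. By Markov's inequality, with probability at least $1/2$ both $M\le1$ and $B\le1/200$.

On this event, $t_i=\xi_i\Delta_i-e_i$ satisfies $|t_i|\le\sqrt{12\beta_i}+39\beta_i\le1/2$ and $t_i^2\le40\beta_i$. Using $1+t\ge e^{t-t^2}$ for $|t|\le1/2$, the product over $i$ of the ratios (7) is at least $e^{-M-79B}\ge e^{-1.4}$, for every $\Delta\in D$. The sum of the minima is therefore at least $Ze^{-1.4}/2\ge1/10$.

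*Upper bound.* The ratios (7) are nonnegative, and their product is at most $e^M$. So the sum of the maxima is at most $Z\,\mathbb Ee^{2M'}$.

Flipping $\varepsilon_i$ changes $M'$ by at most $2r|\xi_i|$. The exponential-moment form of McDiarmid's inequality gives

$$\mathbb E_\varepsilon e^{2M'}\le\exp\big(2\sqrt{12B}+2r^2\|\xi\|^2\big)\le e^{1+36B}.$$

Since $36\beta_i\le1$, we have $\mathbb Ee^{36\beta_i}\le1+72\,\mathbb E\beta_i\le1+144r^2$. The sum of the maxima is thus at most $\exp(1+216kr^2)=e^{1.135}<4$. ■

### 5.3 MOMENT-CUT

Table 1 states the algorithm. Each round samples a label $y$ and carves around the nodes for which all nearby mean vectors give $y$ enough probability.

**Table 1: MOMENT-CUT Algorithm**

Input: $G=(V,ML,CL)$. Output: a cloning set $X$.

1. Solve the relaxation of Section 5.2.
2. Let $V'=\{v:x_v<\rho\}$. Set $X=V\setminus V'$ and mark these nodes as settled.
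3. **while** some node is unsettled
4. &emsp;Choose $v_0\in V'$ uniformly and draw $y\sim\nu_{m_{v_0v_0}}$.
5. &emsp;Choose $\tau\in[0,1]$ and $\theta\in[0,\rho)$ uniformly and independently.
6. &emsp;For all $v\in V'$, settled or not, compute $W_v(y)=\min\{\nu_{m_{uv}}(y):d(u,v)\le2\rho\}$.
7. &emsp;Let $C=\{v\in V':W_v(y)>\tau\,\Sigma(y)\}$, where $\Sigma(y)=\sum_{v\in V'}\nu_{m_{vv}}(y)$.
8. &emsp;CARVE$(C,\theta)$.
9. **end**

PROOF OF CORRECTNESS:

LEMMA 6. *The output of* MOMENT-CUT *is always a cloning set.*

PROOF: Suppose $v\in S_i$ is assigned in a round with label $y$. Then $x_v<\rho$, and some $u\in C$ has $d(u,v)<\rho$. Since $m_{uv}=m_{vu}$,

$$\nu_{m_{uv}}(y)\ge W_u(y)>0.$$

For $\Gamma=\Lambda_{vv}-\Lambda_{uv}$, Cauchy–Schwarz gives $|\Gamma(z_i)|\le\Gamma(1)\le\rho$. By (R3), the $i$-th entry of $m_{uv}$ is at most $-1+2\rho\le-1/2$. Positivity of $\nu_{m_{uv}}(y)$ now forces $y_i=-1$.

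In the same way, an assigned node of $T_i$ forces $y_i=1$. Each component of $G-X$ is assigned in a single round, so it cannot meet both $S_i$ and $T_i$. Lemma 1 completes the proof. ■

### 5.4 Bounds for the Number of Cloned Nodes

THEOREM 3. *There is a randomized algorithm that, given a graph with $n$ nodes and $k\ge2$ CL edges, runs in expected polynomial time and always returns a cloning set $X$, with*

$$\mathbb E|X|=O\big(\min\{\sqrt{k\log k},\ \log n\}\big)\cdot\mathrm{OPT}.$$

PROOF: We first analyze MOMENT-CUT. The pairs $(C,\theta)$ of different rounds are independent and identically distributed. Fix $v\in V'$.

A round samples $y$ with probability $\Sigma(y)/|V'|$, and $W_v(y)\le\nu_{m_{vv}}(y)\le\Sigma(y)$. By Lemmas 4 and 5,

$$\Pr[v\in C]=\frac1{|V'|}\sum_yW_v(y)\ge\frac1{10|V'|}. \tag{8}$$

If $v$ is on the border, some $u\in C$ has $d(u,v)\le\theta+x_v\le2\rho$. For this $u$,

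$$\tau\,\Sigma(y)<W_u(y)\le\nu_{m_{uv}}(y)\le\max_{\Delta\in D_v}\nu_{m_{vv}+\Delta}(y).$$

By Lemma 5, $\tau\,\Sigma(y)$ falls below this maximum with probability at most $4/|V'|$. Given $y$ and $\tau$, the radius must also fall in an interval of length $x_v$. Hence

$$\Pr[v\text{ is on the border}]\le\frac4{|V'|}\cdot\frac{x_v}\rho. \tag{9}$$

The node $v$ is settled in the first round in which it is inside or on the border. Dividing (9) by (8) gives $\Pr[v\in X]\le40x_v/\rho$. The same bound holds trivially outside $V'$. Therefore

$$\mathbb E|X|\le\frac{80}\rho\,\mathrm{OPT}=O(\sqrt{k\log k})\cdot\mathrm{OPT}.$$

By (8), the expected number of rounds is $O(n\log n)$. All probabilities involved are rational. The numbers $\tau$ and $\theta$ are only compared with rationals, so their bits can be generated as needed.

If $k\le(\log_2n)^2$, then $(k+1)^q=2^{O((\log\log n)^2)}$, so the relaxation is solved in polynomial time. In this case we run both MOMENT-CUT and the baseline and return the smaller set. If $k>(\log_2n)^2$, we run only the baseline. By (6) its ratio is $O(\log n)$, which is then also $O(\sqrt k)$. ■

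## 6. Related Work

Scripps and Tan [19] introduced node cloning and proved its NP-completeness from HITTING SET, using an unbounded number of CL edges. Their MIN-CUT algorithm treats the CL edges one at a time and comes with no bound on its ratio. Bentert et al. [1] study a related model that counts every split of a vertex, and prove that a ratio of $n^{1-\epsilon}$ is NP-hard there. Their hard instances split a single vertex many times, so that result does not bear on the number of distinct cloned nodes.

By Lemma 1, node cloning is a vertex multicut problem whose demands form $k$ complete bipartite graphs. Logarithmic ratios for multicut go back to Garg, Vazirani and Yannakakis [7]. With unboundedly many demands, Chawla et al. [3] rule out constant ratios under the UGC. For a fixed number of terminals, Ene, Vondrák and Wu [6] obtain UGC-based hardness factors approaching 2 for node multiway cut.

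The closest work on restricted demands is by Chekuri and Madan [4]. They give a 2-approximation for undirected *edge* multicut when the demands exclude an induced matching of fixed size. This covers the edge-deletion version of our separation problem for each fixed $k$. Our reduction shows that, under the UGC, node deletion behaves differently. For directed multicut with $k$ pairs, the ratio $k$ is optimal under the UGC [4, 15].

Our rounding combines correlated sampling, as in Kleinberg and Tardos [14], with the smooth product distributions behind Raz's counterexample to strong parallel repetition [18]. Similar distributions underlie the spherical cubes of Kindler et al. [13] and the toric spines of Alon and Klartag [21]. Using sum-of-squares moments to bound the effect of removing a little mass, as in Lemma 4, comes from robust mean estimation [10, 22]. The additions here are the pairwise relaxation and the simultaneous overlap bound of Lemma 5, which together handle node deletion.

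The weights in Section 3 are inspired by Steinke and Ullman [20]. They repeat database rows to gain the square root of a logarithm in privacy lower bounds based on Tardos's fingerprinting codes [23]. Section 4 follows the template of Guruswami and Lee [9] and Lee [15] for turning a gap instance into a reduction with a wildcard symbol.

A 2026 preprint [17] announces a proof of the UGC. We do not rely on it. If it is correct, Theorem 1 holds without the assumption.

## 7. Conclusions and Future Work

We have given an $O(\sqrt{k\log k})$-approximation for node cloning with $k$ cannot-links and shown that, under the UGC, this order is optimal. The constants are large and have not been optimized, and we make no claim about practical performance.

Three questions remain. The exact thresholds for small $k$ are not determined here. Theorem 1 concerns fixed $k$, and it would be interesting to know how far it extends when $k$ grows with $n$. Finally, the overlap measure of [19] counts all additional copies, and our results do not settle its approximability as a function of $k$.

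## 8. References

[1] M. Bentert, A. Crane, P. G. Drange, F. Reidl, B. D. Sullivan, *Correlation Clustering with Vertex Splitting*, arXiv:2402.10335, 2024.

[2] G. Calinescu, H. Karloff, Y. Rabani, *Approximation Algorithms for the 0-Extension Problem*, SIAM Journal on Computing, 2005.

[3] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, D. Sivakumar, *On the Hardness of Approximating Multicut and Sparsest-Cut*, Computational Complexity, 2006.

[4] C. Chekuri, V. Madan, *Approximating Multicut and the Demand Graph*, SODA 2017; arXiv:1607.07200.

[5] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis, *The Complexity of Multiterminal Cuts*, SIAM Journal on Computing, 1994.

[6] A. Ene, J. Vondrák, Y. Wu, *Local Distribution and the Symmetry Gap: Approximability of Multiway Partitioning Problems*, SODA 2013.

[7] N. Garg, V. Vazirani, M. Yannakakis, *Approximate Max-Flow Min-(Multi)Cut Theorems and Their Applications*, SIAM Journal on Computing, 1996.

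[8] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[9] V. Guruswami, E. Lee, *Simple Proof of Hardness of Feedback Vertex Set*, Theory of Computing, 2016.

[10] S. Hopkins, J. Li, *Mixture Models, Robustness, and Sum of Squares Proofs*, STOC 2018.

[11] S. Khot, *On the Power of Unique 2-Prover 1-Round Games*, STOC 2002.

[12] S. Khot, O. Regev, *Vertex Cover Might Be Hard to Approximate to Within 2−ε*, Journal of Computer and System Sciences, 2008.

[13] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson, *Spherical Cubes and Rounding in High Dimensions*, FOCS 2008.

[14] J. Kleinberg, É. Tardos, *Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields*, Journal of the ACM, 2002.

[15] E. Lee, *Improved Hardness for Cut, Interdiction, and Firefighter Problems*, ICALP 2017; arXiv:1607.05133.

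[16] E. Mossel, *Gaussian Bounds for Noise Correlation of Functions*, Geometric and Functional Analysis, 2010.

[17] OpenAI, *The Unique Games Theorem*, preprint, github.com/openai/math, September 2026.

[18] R. Raz, *A Counterexample to Strong Parallel Repetition*, FOCS 2008.

[19] J. Scripps, P.-N. Tan, *Clustering in the Presence of Bridge-Nodes*, SIAM International Conference on Data Mining, 2006.

[20] T. Steinke, J. Ullman, *Between Pure and Approximate Differential Privacy*, arXiv:1501.06095, 2015.

[21] N. Alon, B. Klartag, *Economical Toric Spines via Cheeger's Inequality*, arXiv:0809.3169, 2008.

[22] P. Kothari, J. Steinhardt, D. Steurer, *Robust Moment Estimation and Improved Clustering via Sum of Squares*, STOC 2018.

[23] G. Tardos, *Optimal Probabilistic Fingerprint Codes*, Journal of the ACM, 2008.
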